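# Conservative Causal Inference from the Last Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramsey, Spirtes and Zhang (2006) showed that the Conservative PC (CPC) algorithm is correct under the Causal Markov and Adjacency-Faithfulness conditions. Their proof draws on d-separation, on the correctness of the PC adjacency search, and on the soundness of Meek's orientation rules. This paper gives a short proof of the same theorem that imports none of these results. List the variables with causes before effects, and ask which of the two, three or four variables involved in a step of the algorithm comes last. The answer settles the adjacencies, both kinds of unshielded triple, and all four orientation rules at once.

As a by-product, the argument shows that the four rules are cases of a single rule. That rule makes CPC complete, whereas the original algorithm is not.

## 1 MOTIVATION: WHICH VARIABLE COMES LAST?

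A causal structure on a finite set of random variables $\mathbf V$ is represented by a directed acyclic graph (DAG) $G$, whose edges run from direct causes to their effects. Write $Pa(X)$ for the parents of $X$ in $G$. Two assumptions connect $G$ with the distribution of $\mathbf V$.

**Causal Markov Condition**: Given $Pa(X)$, each variable $X$ is independent of the other variables that are neither its parents nor its descendants.

**Adjacency-Faithfulness**: No set of other variables renders the two ends of an edge of $G$ conditionally independent.

A triple $\langle A,B,C\rangle$ is *unshielded* if $B$ is adjacent to both $A$ and $C$, while $A$ and $C$ are distinct and non-adjacent. It is a *collider* if $A\to B\leftarrow C$. The two assumptions do not always determine which unshielded triples are colliders. CPC therefore returns an *e-pattern*: a graph with directed and undirected edges in which some unshielded triples are marked "unfaithful".

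**Definition 1 (Representation).** *An e-pattern $E$ represents a DAG $H$ if*

  i. *$E$ and $H$ have the same adjacencies;*

  ii. *each arrow of $E$ is an arrow of $H$;*

  iii. *each unshielded collider of $H$ is a collider in $E$ or is marked in $E$.*

The main theorem of Ramsey et al. (2006) says that the output of CPC represents $G$. The proof below needs one fact about DAGs: their vertices can be ordered so that every edge points forward. (Repeatedly remove a vertex with no remaining parent.) In such an order, an unshielded triple is a collider exactly when its middle variable is the last of the three. So arrows and non-colliders carry the same kind of information: *each says that a certain variable is not last*. Every one of Meek's rules then turns out to identify a last variable by elimination.

## 2 HOW CPC WORKS, AND HOW IT HAS BEEN JUSTIFIED

The algorithm queries an oracle for conditional independence. Below, $Adj(X)$ is the set of neighbours of $X$ in the current graph, which Ramsey et al. call its potential parents.

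**CPC Algorithm**

**S1** Begin with an undirected edge between every two variables.

**S2** Run rounds $n=0,1,2,\dots$. In round $n$, visit each pair $X,Y$ that is still adjacent. Delete its edge if $X\perp\!\!\!\perp Y\mid \mathbf S$ for some $n$-element subset $\mathbf S$ of $Adj(X)\setminus\{Y\}$ or of $Adj(Y)\setminus\{X\}$. Stop after round $n$ if $|Adj(X)\setminus\{Y\}|\le n$ for every ordered adjacent pair.

**S3′** For each unshielded triple $\langle A,B,C\rangle$, list the subsets $\mathbf S$ of $Adj(A)$, and those of $Adj(C)$, for which $A\perp\!\!\!\perp C\mid\mathbf S$.

- (a) If no listed set contains $B$, draw $A\to B\leftarrow C$.
- (b) If every listed set contains $B$, declare the triple a non-collider.
- (c) In the remaining case, mark the triple unfaithful.

**S4** As long as possible, turn an undirected edge $X-Y$ into $X\to Y$ when the premises in some row of this table hold.[^1]

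| Rule | Arrows already drawn | Declared non-collider |
|---|---|---|
| R1 | $A\to X$ | $\langle A,X,Y\rangle$ |
| R2 | $X\to A\to Y$ | none needed |
| R3 | $A\to Y\leftarrow B$ | $\langle A,X,B\rangle$ |
| R4 | $A\to B\to Y$ | $\langle A,X,Y\rangle$ |

[^1]: These are the rules of Meek (1995), restricted as in CPC to triples declared non-colliders. The usual statements add that certain edges are present or undirected, and R4 is often omitted. The proof applies to every sequence of applications of the table, so it covers all these variants.

The original proof justifies each stage by different means. For S2 it cites Spirtes et al. (2000). For S3′ it gives two arguments by contradiction. These rest on three facts about d-separation:

- Two non-adjacent variables are d-separated by the parents of one of them.
- A set d-separating the ends of an unshielded triple omits the middle variable exactly when the triple is a collider.
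- Under the Markov condition, d-separation implies conditional independence.

For S4 it cites Meek (1995, Theorem 2), who takes the rules one at a time. He supposes the edge reversed and derives a cycle or a new collider, using R2 twice for each of R3 and R4. The accounts of PC by Colombo and Maathuis (2014) and of conservative SGS by Spirtes and Zhang (2014) likewise go through d-separation and Meek's theorem.

Several ingredients of the proof below are old. Conditioning on the parents of the later of two variables is classical. The resulting independencies are the "parent separation statements" on which Jahn et al. (2026) build a variant of CPC, and the treatment of S2 is the standard one of Spirtes et al. (2000), written out. Spirtes and Zhang (2014) point out that orientation needs only the Markov condition once the adjacencies are right. Meek (1995, Lemma 2) considers the last vertex of a chordless cycle in his completeness proof. The contribution here is to run the whole correctness proof on the order, so that d-separation and the separate arguments for the rules both disappear.

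## 3 CONSERVATIVE PC IS CORRECT

**Theorem 1 (Correctness of CPC; Ramsey et al. 2006).** *Suppose that the Causal Markov and Adjacency-Faithfulness conditions hold for $G$, and that the oracle makes no errors. Then the output of CPC represents $G$.*

*Proof.* Order the variables so that all edges of $G$ point forward. If $A$ precedes $C$ and is not adjacent to it in $G$, then $A$ is neither a parent nor a descendant of $C$. The Markov condition gives

$$A\perp\!\!\!\perp C\mid Pa(C).\tag{1}$$

*Step S2.* By Adjacency-Faithfulness, no edge of $G$ is deleted. So for $A,C$ as in (1), we have $Pa(C)\subseteq Adj(C)\setminus\{A\}$ throughout. While the edge $A-C$ survives, S2 therefore cannot stop before round $|Pa(C)|$, and by (1) that round deletes it. This proves (i).

*Step S3′.* Let $\langle A,B,C\rangle$ be unshielded, with its ends named so that $A$ precedes $C$. By (1), $Pa(C)$ is on its list, and

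$$B\notin Pa(C)\iff B\text{ is the last of }A,B,C\iff A\to B\leftarrow C\text{ in }G.$$

So in case (a) both arrows are in $G$. In case (b), $B$ is not the last of the three and the triple is not a collider of $G$. This proves (iii).

*Step S4.* Suppose that all arrows drawn so far are in $G$, and that a rule draws $X\to Y$. Consider the last of the variables in that rule's row. It is not the tail of one of the row's arrows, nor the middle of the row's non-collider. In every row this leaves only $Y$. So $X$ precedes $Y$, and their edge in $G$ is $X\to Y$. By induction, (ii) holds. □

The only independencies used are those in (1), which are read directly from the Markov condition. Nothing is assumed about positivity, the parametric family, or the sequence in which pairs, triples and rules are processed. The large-sample statement follows as usual. There are finitely many possible queries, so if each is answered by a consistent test, the output represents $G$ with probability tending to one.

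## 4 COMPLETENESS RESULTS

This section is not needed for Theorem 1. It records what else the last paragraph of the proof gives.

Ramsey et al. conjectured that CPC is *complete*: each edge left undirected takes both directions among the DAGs that the output represents. The argument for S4 shows what is missing, because it never uses the fact that a row has at most four variables.

Call a member $Z$ of a set $\mathbf W$ *barred in* $\mathbf W$ if an arrow has been drawn from $Z$ to a member of $\mathbf W$, or if $Z$ is the middle of a declared non-collider with both ends in $\mathbf W$. Then R1–R4 are instances of one rule.

**Last-Variable Rule**: If $X,Y\in\mathbf W$ and every member of $\mathbf W$ other than $Y$ is barred in $\mathbf W$, turn $X-Y$ into $X\to Y$.

The next proof uses the sink elimination of Dor and Tarsi (1992). A non-collider requires its middle variable to precede at least one of its ends, and the same greedy method is known for such "AND/OR" constraints in scheduling (Möhring et al. 2004).

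**Proposition 1.** *Under the assumptions of Theorem 1, CPC with the Last-Variable Rule in S4 is correct and complete.*

*Proof.* Use the order from Theorem 1. As long as all arrows drawn are in $G$, the last member of a set is not barred in that set. Correctness follows by the same induction.

Let $X-Y$ be undirected in the output $E$. Starting from $\mathbf W=\mathbf V$, repeatedly remove a member not barred in the current $\mathbf W$. We have just seen that one exists. While $X$ and $Y$ both remain, choose one other than $Y$. This is possible, since otherwise the rule would have drawn $X\to Y$. Thus $X$ is removed before $Y$.

Direct each edge toward the end removed first. This gives a DAG containing $Y\to X$. The tail of an arrow of $E$ is barred until its head is removed, so the DAG keeps every arrow of $E$. The middle of a declared non-collider is barred until one end is removed, so no such triple becomes a collider. Hence $E$ represents this DAG. Exchanging $X$ and $Y$ gives the other direction. □

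**Proposition 2.** *Under the same assumptions, CPC with R1–R4 need not be complete.*

*Proof.* Let $Z_1,\dots,Z_5$ be a Markov chain of bits, with $Z_1$ uniform and with a transition matrix $K$ that flips a bit with probability $1/4$. Two bits $Z_i,Z_j$, with $i<j$, are independent given any set of other bits that includes one lying between them. Given any other set they are dependent. Indeed, their conditional joint table is then the invertible matrix $K^{j-i}$ with rows and columns rescaled by positive numbers, so it has rank two.

Put $B=Z_2$, $A=Z_3$, $C=Z_4$, and let $D$ be the four-valued variable $(Z_1,Z_5)$. Let $G$ consist of $A\to B\to D$ and $A\to C\to D$. The chain satisfies $B\perp\!\!\!\perp C\mid A$ and $D\perp\!\!\!\perp A\mid\{B,C\}$, which is the Markov condition for $G$. Adjacency-Faithfulness holds because the two ends of each edge contain consecutive bits.

In S3′, the list for the pair $A,D$ contains only $\{B,C\}$. The list for $B,C$ contains exactly $\{A\}$ and $\{A,D\}$. So $\langle B,D,C\rangle$ is marked, and the other three unshielded triples are declared non-colliders. No arrow is drawn, and hence none of R1–R4 applies.

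Now order any represented DAG so that its edges point forward. Each of $A,B,C$ is the middle of a non-collider, so $D$ comes last. Every represented DAG therefore contains $B\to D\leftarrow C$, although CPC leaves both edges undirected. □

## 5 CONCLUSION

The correctness of CPC follows directly from its two assumptions and an ordering of the true DAG. The parents of the later of two non-adjacent variables render the pair independent. That same set reveals whether a common neighbour comes last, and each orientation rule eliminates all but one candidate for last place. Allowing this elimination on sets of any size yields every orientation shared by the represented DAGs.
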